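# The Price of Continuity in the Design of Vector Quantizers

Claude

*Autonomous unpublished manuscript*

**Abstract**—The classical consistency theorems for quantizer design either assume that the limiting quantizer is unique, or prove convergence only to a set of quantizers. We ask what it costs to converge to a single codebook. Call a design method reproducible if, for every stationary ergodic training sequence in $\mathbb R^k$ whose marginal has finite variance and infinite support, its codewords converge to limits determined by that marginal. Let $M$ be the least number of codewords with which such a method always comes within a factor $1+\epsilon$ of the squared error of the best $N$-point quantizer, $N\ge2$. With $L=N(1+1/\epsilon)$, we prove that
$$kL/8\le M\le K\,kL\min(k,L)^7$$
for an absolute constant $K$. Thus $M$ has order $kL$ whenever $k$ or $L$ is bounded. The lower bound is topological and applies to every algorithm. It shows that no way of breaking ties can make greedy tree growing or optimal design reproducible. The upper bound comes from a greedy algorithm whose full-search codebook is a continuous function of the distribution. It implies that reproducible designs attain Shannon's distortion-rate function in the limit of large block length.

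**Index Terms**—Vector quantization, greedy algorithms, structural consistency, ergodic sources, Borsuk–Ulam theorem.

## I. INTRODUCTION

A vector quantizer is usually designed from a training sequence, and one would like the design to settle down as the sequence grows. Ties stand in the way. When two choices are equally good for the source, the data may favor each of them infinitely often.

Nobel and Olshen [1] met this difficulty in their analysis of greedy growing for tree-structured vector quantizers. They proved that the empirical tree is eventually close to some member of an *ensemble* of trees associated with the source. They noted that even a Gaussian source has infinitely many such trees, and they doubted that ties could be broken in any natural way.

This paper asks whether the ensemble can be dispensed with, by any algorithm at all, and at what cost in rate and distortion. The answer has two parts. Convergence to a single codebook is incompatible with optimality, and near-optimality requires enlarging the codebook by a factor at least proportional to the dimension. On the other hand, a factor polynomial in the dimension is enough. The cost in bits per source letter therefore vanishes for long blocks.

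### A. Reproducible Codebooks and Data Compression

Suppose that two sites train quantizers on separate long records from one source. If the design converges to an indexed codebook determined by the source, then an index produced at one site can be decoded at the other. The sites need share neither data nor random bits. Likewise, a quantizer can be retrained on more data without changing the meaning of indices already stored, apart from a vanishing error.

Convergence of distortion gives neither guarantee, and neither does convergence to an ensemble. Since successive vectors from images or speech are dependent, we follow [1] in assuming only stationarity and ergodicity.

### B. Relation to Previous Work

Pollard proved that empirically optimal codebooks converge when the optimum is unique [2]. He obtained the rate $n^{-1/2}$ under further smoothness and nondegeneracy conditions [3]. Sabin and Gray [4] treated the Lloyd algorithm without uniqueness, and their conclusion, like that of [1], is set-valued. Luschgy and Pagès [5] studied the distortion of codebooks grown by adding one best codeword at a time. Our algorithm uses the same measure of gain as theirs.

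Continuous motion of cluster centers has been studied for the minimax problem on finite point sets [6], [7], and for Lipschitz retractions between spaces of finite sets [8]. Replicable clustering [9] and clustering with low average sensitivity [10] obtain stability through randomization. The Borsuk–Ulam theorem has been used to limit replicability in classification [11], and related obstructions to continuous canonical orderings appear in [12]. We know of no earlier bounds on the number of codewords that a deterministic continuous design needs to be within $1+\epsilon$ of optimal for all sources.

Several of our tools are borrowed. The local radius of Section II is a squared-error version of that of Mettu and Plaxton [13], and its relation to the optimal cost follows [14]. Treating violated constraints through random samples goes back to Clarkson [15]. Replacing a mixture by a short random list is the device used in the margin bounds of [16]. The projection in Section VII is a standard reduction for clustering [17]. Appendix II is in the spirit of known counterexamples for ergodic processes, such as [18].

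The main new step is a single order of inspection for candidate codewords that keeps the number of near-ties small *for every distribution at once*. This allows hard decisions to be replaced by continuous ones.

### C. Summary of Results

Section II contains preliminaries, and Section III states the principal results. Theorem 1 bounds the size of a reproducible design from both sides. Theorem 2 gives the guarantees of the algorithm, and Theorem 3 gives the lower bounds. For $k\ge2$ and $\epsilon<1/4$, a lower bound of the same order holds even if the indices of the codewords are ignored.

The algorithm is described in Section IV and analyzed in Section V. Section VI constructs the sources behind the lower bounds, and Section VII completes the proofs. Two lemmas are proved in the appendices.

Distortion is squared error throughout. The upper bounds concern full-search codebooks, and no claim of computational efficiency is made. A factor polynomial in $\min(k,L)$ remains between the upper and lower bounds.

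## II. PRELIMINARIES

### A. Codebooks and Distortion

Logarithms are to base 2. The letter $K$ denotes an absolute constant that may change from line to line. We write $B(x,t)$ for a closed Euclidean ball, $t_+=\max(t,0)$, and $\sigma(t)=\min(1,t_+)$.

Let $\mathcal P$ be the set of distributions on $\mathbb R^k$ with finite second moment, equipped with the Wasserstein metric $W_2$. Convergence in $W_2$ is equivalent to convergence of the integrals of all continuous functions of at most quadratic growth. A *source* is a member of $\mathcal P$ with infinite support.

A *codebook* of size $M$ is a list $C=(c_1,\dots,c_M)$ of vectors, with repetitions allowed. Put
$$D(C,P)=\int\min_l\|x-c_l\|^2\,dP(x),$$
and let $D_N(P)$ be the minimum over codebooks of size $N$. Since distance to a set is 1-Lipschitz,
$$\big|D(C,P)^{1/2}-D(C,P')^{1/2}\big|\le W_2(P,P').\tag{1}$$
In particular, $D_N$ is continuous. For $m\ge2$, the set $\mathcal P_m=\{P:D_{m-1}(P)>0\}$ is open and contains every source.

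### B. The Local Radius

Fix $m\ge2$. For $P\in\mathcal P_m$ define
$$\lambda=\min_{1\le N<m}\frac{D_N(P)}{m-N},\qquad \mu=P/\lambda .\tag{2}$$
The number $\lambda$ is positive and continuous in $P$. It serves as the price of one codeword. By (2), some codebook $C^*$ satisfies
$$|C^*|+\int \operatorname{dist}(x,C^*)^2\,d\mu\le m.\tag{3}$$

**Definition [Local Radius]:** Let $r(x)$ be the positive solution of
$$\int\big(r(x)^2-\|x-y\|^2\big)_+\,d\mu(y)=1 .$$

**Lemma 1:**

a) The radius is jointly continuous in $(x,P)$ and 1-Lipschitz in $x$.

b) $\mu(B(x,r(x)))\ge r(x)^{-2}$ and $\mu(B(x,r(x)/2))\le\frac43r(x)^{-2}$. In particular, $r\ge\sqrt\lambda$.

c) $\int r^2\,d\mu\le9m$.

d) Fix $a>1$ and $\delta>0$. Every $P\in\mathcal P_m$ has a neighborhood on which the inequality
$$\int_{B(v,a2^j)}r^2\,\mathbf 1\{a^{-1}\le2^{-j}r\le a\}\,d\mu>\delta$$
confines $(j,v)\in\mathbb Z\times\mathbb R^k$ to a fixed bounded set.

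*Proof a):* The defining integral is jointly continuous in the center, the radius, and $P$. It is strictly increasing in the radius once it is positive. This gives continuity. If $\|x-x'\|=t$ and $\|x-y\|\le r$, then
$$(r+t)^2-\|x'-y\|^2\ge r^2-\|x-y\|^2.$$
Hence $r(x')\le r(x)+t$.

*Proof b):* The integrand is at most $r(x)^2$ and vanishes off the first ball. It is at least $3r(x)^2/4$ on the second ball. Also $\mu(\mathbb R^k)=1/\lambda$.

*Proof c):* By a) and b), each ball $B(c,r(c)/2)$ with $c\in C^*$ contributes at most $(3/2)^2(4/3)=3$. Outside these balls, $r(x)\le3\operatorname{dist}(x,C^*)$. Now use (3).

*Proof d):* Near $P$, the price $\lambda$ is bounded below, $r(0)$ is bounded above, and $r(x)\le r(0)+\|x\|$. Hence there is a number $t$ such that $\int_{\|x\|>t}r^2d\mu<\delta$ throughout some neighborhood. The stated inequality then requires a point $x$ with
$$\|x\|\le t,\qquad \|x-v\|\le a2^j,\qquad a^{-1}\le2^{-j}r(x)\le a.$$
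Since $\sqrt\lambda\le r(x)\le r(0)+t$, this bounds $j$ and $v$. □

### C. From Weights to Codewords

Our constructions assign continuous weights to fixed candidate points. The following form of systematic sampling converts the weights into an indexed codebook.

**Lemma 2:** Let $v_1,v_2,\dots\in\mathbb R^k$, and let $w_1,w_2,\dots:\mathcal P_m\to[0,1]$ be continuous with $\sum_a w_a\le W$. Suppose that every $P$ has a neighborhood on which all but finitely many $w_a$ vanish. Then there is a continuous codebook of size $\lceil2W\rceil$ that contains $v_a$ whenever $w_a(P)=1$.

*Proof:* Put $s_a=\sum_{a'<a}w_{a'}$. For $1\le l\le\lceil2W\rceil$, let
$$c_l=\sum_a\sigma\big(4\min\{l/2-s_a,\ s_a+w_a-l/2\}\big)\,v_a .$$
The sum is locally finite, and hence continuous. The intervals $(s_a,s_a+w_a)$ are disjoint, so at most one coefficient is nonzero. If $w_a=1$, then some $l/2$ lies in $[s_a+1/4,s_a+3/4]$, and $c_l=v_a$. □

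## III. REPRODUCIBLE DESIGN

A *design method* of size $M$ is a sequence of measurable maps $F_n:(\mathbb R^k)^n\to(\mathbb R^k)^M$.

**Definition [Reproducibility]:** A method is *reproducible* if for every source $P$ there is a codebook $F(P)$ such that
$$F_n(X_1,\dots,X_n)\to F(P)\quad\text{almost surely}$$
whenever $X_1,X_2,\dots$ is stationary and ergodic with marginal $P$.

Let $M(k,N,\epsilon)$ be the least size of a reproducible method that satisfies
$$D(F(P),P)\le(1+\epsilon)D_N(P)\tag{4}$$
for every source on $\mathbb R^k$. Put $L=N(1+1/\epsilon)$.

**Theorem 1:** For all $k\ge1$, $N\ge2$, and $\epsilon>0$,
$$\tfrac18\,kL\le M(k,N,\epsilon)\le K\,kL\min(k,L)^7 .$$
If $\epsilon\ge Kk^3$, then $M(k,N,\epsilon)\le KkN$.

For fixed $\epsilon$ and large $k$, reproducibility thus costs on the order of $\log k$ extra bits per vector, uniformly in $N$. The least overhead that permits any finite distortion ratio is $\log k+O(1)$ bits.

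The main upper bound rests on the next theorem. In it, one codebook competes with all $N<m$ simultaneously. Let $\hat P_n$ denote the empirical distribution of the training vectors.

**Theorem 2:** For all $k\ge1$ and $m\ge2$ there is a continuous map $F:\mathcal P_m\to(\mathbb R^k)^M$, with $M\le K(k\log2k)^5m$, such that
$$D(F(P),P)\le\Big(1+\frac{110N}{m-N}\Big)D_N(P)\qquad\text{for every }1\le N<m .$$
For stationary ergodic training vectors with marginal $P\in\mathcal P_m$, we have $F(\hat P_n)\to F(P)$ almost surely. If the vectors are independent and $P$ has bounded support, the error is $O_p(n^{-1/2})$.

No density, uniqueness, or nondegeneracy is assumed in Theorem 2.

The lower bounds need only well-behaved sources. Let $\mathcal F$ be the set of positive continuous probability densities on $[-1,1]^k$, with the uniform norm.

**Theorem 3:** Let $N\ge2$. Suppose that a method of size $M$ converges in probability to $F(P)$ for every stationary ergodic sequence whose marginal $P$ has a density in $\mathcal F$. Suppose also that (4) holds for these $P$.

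a) Then $M\ge kL/8$.

b) If $k\ge2$ and $\epsilon<1/4$, then $M\ge kL/60$ even when codebooks are regarded as unordered sets and convergence is in the Hausdorff metric.

**Corollary 1 [Tie Breaking]:** Let $k\ge1$ and $N\ge2$. No method of size $N$ converges, for every stationary ergodic sequence with marginal density in $\mathcal F$, to an optimal $N$-point codebook determined by the marginal. This is so whether or not codewords are indexed. Likewise, no procedure converges for all these sequences to a greedy tree of [1], for squared error, that has at least one split and is determined by the marginal.

Convergence of trees here means eventual isomorphism together with convergence of the corresponding labels.

**Corollary 2 [Shannon's Limit]:** Fix $R>0$. There are reproducible methods in dimensions $k=1,2,\dots$, with rates at most $R+O(k^{-1}\log 2k)$ bits per letter, that have the following property. Take any real stationary ergodic process whose marginal has finite variance and infinite support, and train the methods on its overlapping $k$-blocks. Then the per-letter distortion of the limiting codebooks has limit superior, as $k\to\infty$, at most the distortion-rate function of the process at $R$.

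## IV. A CONTINUOUS GREEDY ALGORITHM

The algorithm adds a candidate codeword when doing so reduces distortion by more than a threshold. Continuity requires that candidates near the threshold be admitted gradually, and such candidates occupy indices without being of use. If all were inspected together, exponentially many in $k$ could be nearly tied. We therefore inspect nested samples of candidates and raise the threshold slightly after each sample.

### A. The Order of Inspection

The next lemma is proved in Appendix I. The sets $V_i$ in it are chosen before the coefficients $c(H,\tau)$, and this is what makes the algorithm work for all distributions.

**Lemma 3:** Let $\mathcal H$ be a nonempty family of subsets of a finite set $V$, with $|V|\ge2$. Put
$$J=\lceil\log|V|\rceil+2,\qquad\theta_i=1+3i/J .$$
There are sets $\emptyset=V_0\subseteq V_1\subseteq\dots\subseteq V_J=V$ with the following property.

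Let $c(H,\tau)\ge0$, for $H\in\mathcal H$ and $0\le\tau<J$, be any coefficients. Let $\omega$ be their sum, and put
$$g_i=\sum_{H}\sum_{\tau\ge i}c(H,\tau)\mathbf 1_H .$$
If $g_i\le\theta_i$ on $V_i$ for every $i<J$, then
$$\sum_{i=0}^{J-1}\#\{v\in V_{i+1}:g_i(v)>\theta_i+1/J\}\le K\omega J^3\log(2J|\mathcal H|).\tag{5}$$

We apply the lemma as follows. Let $b=4\cdot10^6k^4$ and $V=(\mathbb Z/b\mathbb Z)^k$. A *block* is a translate of $\{1,\dots,b\}^k$ in $\mathbb Z^k$. Reduction modulo $b$ maps each block bijectively onto $V$. Let $\mathcal H$ consist of the reductions of all intersections of a block with an open ball.

There are $|V|$ blocks modulo $b$, and balls have Vapnik–Chervonenkis dimension $k+1$. Thus $|\mathcal H|\le|V|(|V|+1)^{k+1}$, and
$$J\le Kk\log2k,\qquad\log(2J|\mathcal H|)\le Kk^2\log2k.\tag{6}$$
Fix the resulting sets $V_i$. They depend only on $k$.

### B. Candidates

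For $j\in\mathbb Z$ let $h_j=2^j/(8k^2)$. A *candidate* is a pair $(j,v)$ with $v\in h_j\mathbb Z^k$. It is *eligible in round $i$* if $v/h_j$ reduces to a member of $V_i$.

Fix a Lipschitz function $\chi:(0,\infty)\to[0,1]$ that equals one on $[1/13,10^4k]$ and vanishes outside $[1/26,2\cdot10^4k]$. Put
$$\chi_j(x)=\chi(2^{-j}r(x)).$$
This cutoff restricts the evaluation of a candidate to points whose radius is comparable with its scale.

### C. Description of the Algorithm

The algorithm maintains a function $d_i(x)$ that stands in for the distance from $x$ to the current codebook.

1) **[Initialize]:** Set
$$d_0(x)=\min_y\{\|x-y\|+12r(y)\}.$$

2) **[Iteration]:** For $i=1,\dots,J$, compute the gains
$$g_{i-1}(j,v)=\int\big(d_{i-1}(x)^2-\|x-v\|^2\big)_+\chi_j(x)\,d\mu(x).\tag{7}$$
To each candidate eligible in round $i$, assign a weight and an activation,
$$w_{ijv}=\sigma\big(J(g_{i-1}(j,v)-\theta_{i-1})-1\big),$$
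$$\alpha_{ijv}=\sigma\big(J(g_{i-1}(j,v)-\theta_{i-1})-2\big).$$
Then set
$$d_i(x)=\min\Big\{d_{i-1}(x),\ \inf_{(j,v)}\big[\|x-v\|+(1-\alpha_{ijv})d_0(v)\big]\Big\},\tag{8}$$
where the infimum is over the eligible candidates.

3) **[Output]:** Enumerate the triples $(i,j,v)$ in a fixed order, and apply Lemma 2 to their weights. Call the resulting codebook $F(P)$.

Every $d_i$ is 1-Lipschitz, and $0\le d_J\le\dots\le d_0\le12r$. A candidate with zero activation has no effect in (8), because $d_0$ is 1-Lipschitz. A candidate with positive activation has weight one, so it becomes a codeword.

## V. PERFORMANCE OF THE ALGORITHM

We first verify the hypotheses of Lemma 2, and then bound the distortion.

**Lemma 4:** The weights are continuous in $P$, and locally all but finitely many of them vanish.

*Proof:* A positive weight requires a gain greater than one. The integrand of (7) is at most $144r^2\chi_j$, and it vanishes unless $\|x-v\|<12r(x)$. Lemma 1 d) therefore gives local finiteness.

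The minimum defining $d_0(x)$ may be restricted to $B(x,12r(x))$, so $d_0$ is jointly continuous in $(x,P)$. Suppose that $d_{i-1}$ is jointly continuous. Then the integrand of (7) is jointly continuous and bounded for each $j$, so the gains, weights, and activations are continuous. By local finiteness, $d_i$ is jointly continuous as well. □

Define $g_J$ from $d_J$ as in (7). For every $i$,
$$g_i(j,v)\le\theta_i\quad\text{if $(j,v)$ is eligible in round $i$.}\tag{9}$$
Indeed, if $\alpha_{ijv}=1$, then $d_i(x)\le\|x-v\|$ and the new gain is zero. Otherwise $g_i(j,v)\le g_{i-1}(j,v)<\theta_i$. For $i=0$ the assertion is vacuous.

**Lemma 5:** For every $P\in\mathcal P_m$, at most $K(k\log2k)^5m$ weights are positive.

*Proof:* Fix $j$. Give the set $\{(x,t):0<t<d_0(x)^2\}$ the measure $\chi_j(x)\,d\mu(x)\,dt$. Its total mass is
$$\omega_j=\int d_0^2\chi_j\,d\mu .$$
Associate with $(x,t)$ the open ball of radius $\sqrt t$ about $x$, and the integer
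$$\tau=\max\{i<J:t<d_i(x)^2\}.$$
For $i<J$, the gain $g_i(j,v)$ is the measure of those pairs whose ball contains $v$ and for which $\tau\ge i$.

Consider a block $Q$ of the lattice $h_j\mathbb Z^k$. Let $\omega(Q)$ be the measure of the pairs whose ball meets $Q$. On $Q$ the gains have the form required in Lemma 3, with $\omega=\omega(Q)$, and (9) supplies the hypothesis of that lemma. The left side of (5) counts the positive weights belonging to $Q$. By (6), their number is at most
$$K\omega(Q)\,k^5(\log2k)^4 .$$

Now partition the lattice into blocks, using a uniformly random shift. Each ball has diameter at most
$$24\cdot2\cdot10^4k\,2^j<bh_j/k .$$
In each coordinate, its lattice points are therefore divided between two blocks with probability at most $1/k$, and never among more. The expected number of blocks that it meets is at most $(1+1/k)^k<3$. Hence some shift has $\sum_Q\omega(Q)\le3\omega_j$. The shift is used only for counting and plays no part in the algorithm.

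Finally, $\sum_j\chi_j\le K\log2k$ and $d_0\le12r$. Lemma 1 c) gives $\sum_j\omega_j\le Km\log2k$. □

The algorithm tests only lattice points, and it tests them against only part of the distribution. The next lemma shows that no profitable codeword is overlooked. Write $d=d_J$ and
$$G(y)=\int\big(d(x)^2-\|x-y\|^2\big)_+\,d\mu(x).$$

**Lemma 6:** $G(y)\le110$ for every $y\in\mathbb R^k$.

*Proof:* The supremum $G^*$ of $G$ is finite by Lemma 1 c). Every candidate is eligible in round $J$, so (9) gives $g_J\le4$ for all candidates.

Let $u$ be uniform on $\{\pm k^{-1/2}\}^k$. For any vector $z$,
$$E\langle z,u\rangle^2=\|z\|^2/k,\qquad E\langle z,u\rangle^4\le3\|z\|^4/k^2.$$
By the Paley–Zygmund inequality and symmetry, $\langle z,u\rangle\ge\|z\|/(2\sqrt k)$ with probability at least $3/32>1/12$. On this event,
$$\|z\|^2-\|z-tu\|^2\ge\frac{t\|z\|}{2\sqrt k}\qquad\text{whenever }0\le t\le\frac{\|z\|}{2\sqrt k}.\tag{10}$$

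Fix $y$, write $s=r(y)$, and choose $j$ with $2^j\le s<2^{j+1}$. Every point of $\mathbb R^k$ lies within $s/(16k)$ of $h_j\mathbb Z^k$.

Put $z=x-y$, and consider only those $x$ for which $\phi(x)=d(x)^2-\|z\|^2$ is positive. For these, $\|z\|<12r(x)$, so $r(x)>s/13$. If also $\|z\|\le4000ks$, then $r(x)\le10^4k\,2^j$, and hence $\chi_j(x)=1$. We divide the integral of $\phi$ into three parts.

*Step 1 [$\|z\|\le s/2$]:* Let $v$ be a lattice point nearest to $y$. Then $\|x-v\|\le s$, so
$$\phi(x)\le\big(d(x)^2-\|x-v\|^2\big)_++s^2.$$
By Lemma 1 b), this part contributes at most $4+4/3$.

*Step 2 [$s/2<\|z\|\le4000ks$]:* Take $t=s/(4\sqrt k)$, and let $v(u)$ be a lattice point nearest to $y+tu$. When (10) holds, $\|z-tu\|\le\|z\|-s/(16k)$, and therefore $\|x-v(u)\|\le\|z\|$. Averaging over $u$, this part contributes at most
$$12\,Eg_J(j,v(u))\le48 .$$

*Step 3 [$\|z\|>4000ks$]:* Since $d(x)\le\|z\|+12s$, we have $\phi(x)\le25s\|z\|$. Take $t=2000\sqrt k\,s$. When (10) holds,
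$$d(x)^2-\|x-(y+tu)\|^2\ge1000s\|z\|\ge40\phi(x).$$
This part therefore contributes at most $(12/40)\,EG(y+tu)\le G^*/2$.

Adding the three parts and taking the supremum over $y$ gives $G^*\le54+G^*/2$. □

The initial function $d_0$ need not be the distance to any codebook. It remains to show that the final function is realized by actual codewords.

**Lemma 7:** $\operatorname{dist}(x,F(P))\le d(x)$ for every $x$.

*Proof:* Suppose that $d(y)\ge12r(y)$ for some $y$. Then $d\ge11r(y)$ on $B(y,r(y))$, and Lemma 1 b) gives $G(y)\ge120$. This contradicts Lemma 6, so $d<12r$ everywhere.

Given $x$, let $y$ attain the minimum defining $d_0(x)$. Then
$$d(x)\le\|x-y\|+d(y)<d_0(x).$$
By (8), it follows that $d(x)\ge\|x-v\|$ for some candidate with positive activation. That candidate is a codeword. □

## VI. COUNTEREXAMPLES

The following lemma, proved in Appendix II, reduces Theorem 3 to a question in topology.

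**Lemma 8:** Under the convergence assumption of Theorem 3, in either its indexed or its unordered form, $F$ is continuous on $\mathcal F$.

*Remark:* The same conclusion holds for independent training vectors if convergence in probability is uniform on compact subsets of $\mathcal F$. This is because the law of $n$ observations depends continuously on the density, in total variation. Our lower bounds do not cover methods that are only required to converge pointwise for independent data.

We use two standard theorems [19].

- *Borsuk–Ulam theorem:* A continuous odd map from $S^{n-1}$ to $\mathbb R^M$ has a zero if $n>M$.
- *Dold's theorem, for spheres:* If a nontrivial finite group acts freely on two spheres, there is no continuous equivariant map from the one of higher dimension to the one of lower dimension.

### A. Indexed Codebooks

*Proof of Theorem 3 a):* Put $q=\lfloor M/k\rfloor+1$, and fix $a\ge2$. Let $S$ be the set of $y=(y_1,\dots,y_q)\in(\mathbb R^k)^q$ with $\sum_j\|y_j\|=1$. This is a sphere of dimension $qk-1\ge M$.

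Define a distribution $P_y$ as follows. For each $j$ with $y_j\ne0$, divide mass $a^{2j-2q}\|y_j\|$ equally between the points $\pm a^{-j}y_j/\|y_j\|$. Place the remaining mass at the origin. Then $P_y$ is continuous in $y$, and $P_{-y}=P_y$. The $j$th pair contributes $a^{-2q}\|y_j\|$ to the second moment.

Place codewords at the origin and at the $N-1$ atoms that contribute most. This gives
$$D_N(P_y)\le\beta a^{-2q},\qquad\beta=\Big(1-\frac{N-1}{2q}\Big)_+.\tag{11}$$
If $q=1$, there is no mass at the origin, and we may take $\beta=0$.

Next, convolve $P_y$ with a Lipschitz density supported in $B(0,\delta)$, where $\delta<1/2$. Mix the result with weight $\delta$ of the uniform distribution on $[-1,1]^k$. We obtain densities $p_{y,\delta}\in\mathcal F$ that are continuous and even in $y$. As $\delta\to0$ they converge to $P_y$ in $W_2$, uniformly in $y$. By Lemma 8, the codebook
$$C(y)=(c_1(y),\dots,c_M(y))=F(p_{y,\delta})$$
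is continuous and even.

Let $\eta_j$ be a nonnegative continuous function that is positive exactly on $(a^{-j-1/2},a^{-j+1/2})$. Put
$$\zeta_y(c)=\sum_{j=1}^q\eta_j(\|c\|)\langle y_j,c\rangle.$$
At most one term of this sum is nonzero. The map $y\mapsto(\zeta_y(c_l(y)))_{l\le M}$ is odd, so it vanishes at some $y$.

For this $y$, consider a codeword $c$ and a point $x$ of the $j$th pair. If $\eta_j(\|c\|)>0$, then $c$ is orthogonal to $x$. Otherwise the norms of $c$ and $x$ differ by at least $(1-a^{-1/2})\|x\|$. In both cases $\|x-c\|\ge(1-a^{-1/2})\|x\|$, and so
$$D(C(y),P_y)\ge(1-a^{-1/2})^2a^{-2q}.\tag{12}$$

Combine (1), (4), (11), and (12). Letting $\delta\to0$ and then $a\to\infty$ gives
$$(1+\epsilon)\beta\ge1.\tag{13}$$
Hence $q\ge2$ and $2q\ge(N-1)(1+1/\epsilon)\ge L/2$. It follows that
$$M\ge k(q-1)\ge kq/2\ge kL/8.\qquad\square$$

### B. Unordered Codebooks

*Proof of Theorem 3 b):* Put $k'=\lfloor k/2\rfloor\ge k/3$ and $q=\lfloor M/k'\rfloor+1$. Identify a subspace of $\mathbb R^k$ with $\mathbb C^{k'}$.

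Repeat the construction with $y_j\in\mathbb C^{k'}$. Replace the $j$th pair by the uniform distribution on the circle $\{e^{it}a^{-j}y_j/\|y_j\|\}$, with the same total mass. The set $C(y)$ is now continuous in the Hausdorff metric and invariant under $y\mapsto e^{it}y$. In defining $\zeta_y(c)$, use the Hermitian product of $y_j$ with the projection of $c$, taken linear in $y_j$.

For $c\in C(y)$, let $\nu_y(c)>0$ be the standard Gaussian measure of its Voronoi cell. Nearest-point maps converge almost everywhere when finite sets converge in the Hausdorff metric. Consequently the functions
$$\Psi_l(y)=\sum_{c\in C(y)}\nu_y(c)\,\zeta_y(c)^l,\qquad l=1,\dots,M,$$
are continuous. They satisfy $\Psi_l(e^{it}y)=e^{ilt}\Psi_l(y)$.

Take a prime $p>M$. The $p$th roots of unity act freely on $S$, which has dimension $2qk'-1>2M-1$. They also act freely on the unit sphere of $\mathbb C^M$, with a root multiplying the $l$th coordinate by its $l$th power. By Dold's theorem, $(\Psi_1,\dots,\Psi_M)$ vanishes at some $y$.

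At this $y$, group the codewords according to the distinct nonzero values of $\zeta_y$. There are at most $M$ such values, and each carries positive weight. The nonsingularity of the Vandermonde matrix shows that there can be none. Thus $\zeta_y$ vanishes on $C(y)$, and (12) holds as before.

Given a codeword at the origin, one further codeword on a circle removes at least the fraction
$$\frac1{2\pi}\int_{-\pi}^{\pi}(2\cos t-1)_+\,dt=\frac{\sqrt3}\pi-\frac13>\frac15$$
of that circle's distortion. So (13) holds with $\beta=1-\min(N-1,q)/(5q)$.

Since $\epsilon<1/4$, this forces $q>N-1\ge1$, and then $5q\ge(N-1)(1+1/\epsilon)\ge L/2$. Hence $M\ge k'q/2\ge kL/60$. □

## VII. PROOFS OF PRINCIPAL RESULTS

### A. Continuous Greedy Design

*Proof of Theorem 2:* Lemmas 2, 4, and 5 give continuity and the bound on $M$. Let $C$ be an optimal $N$-point codebook. For every $x$,
$$d(x)^2\le\operatorname{dist}(x,C)^2+\sum_{c\in C}\big(d(x)^2-\|x-c\|^2\big)_+ .$$
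Integrating with respect to $P$ and using Lemmas 6 and 7 gives
$$D(F(P),P)\le D_N(P)+110N\lambda .$$
The distortion bound now follows from (2).

For stationary ergodic training vectors, the ergodic theorem gives almost sure weak convergence of $\hat P_n$ and convergence of its second moment. Thus $W_2(\hat P_n,P)\to0$. Eventually $\hat P_n\in\mathcal P_m$, and $F(\hat P_n)\to F(P)$. The output may be defined arbitrarily when $\hat P_n\notin\mathcal P_m$.

Suppose finally that the vectors are independent and bounded. A bounded class of functions that is Lipschitz in a bounded Euclidean parameter has uniform empirical error $O_p(n^{-1/2})$ [20, Example 19.7]. This applies to each $D_N$, and hence to $\lambda$. It also applies to
$$\psi(x,s)=\int(s^2-\|x-y\|^2)_+\,dP(y)$$
on bounded sets of $(x,s)$. Since $\psi(x,s)/s^2$ is nondecreasing in $s$, the error in $r$ is $O_p(n^{-1/2})$ uniformly on bounded sets. The same then holds for $d_0$.

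Only finitely many candidates matter near $P$. In each round, the error in a gain comes from three places: the error in $\lambda$, the uniform error in the integrand, and the empirical average of one fixed bounded function. By induction, each is $O_p(n^{-1/2})$. The weights, the update (8), and the formula in Lemma 2 are locally Lipschitz in these quantities. □

### B. High Dimensions

**Lemma 9:** $M(k,N,\epsilon)\le KkL\min(k,L)^7$.

*Proof:* Theorem 2 with $m=\lceil N+110N/\epsilon\rceil$ gives
$$M(k,N,\epsilon)\le K(k\log2k)^5L.\tag{14}$$
Put $\gamma=\min(\epsilon,1)/15$ and $q=\lceil N(1+1/\gamma)\rceil$, so that $L\le q\le16L$. If $k\le q$, then (14) is enough. Assume that $k>q$. We construct a continuous map on $\{D_N>0\}$, which is then applied to $\hat P_n$.

*Step 1 [Local coordinates]:* Subtract the mean of $P$, which is continuous, and restore it at the end. Let $\Sigma$ be the covariance matrix. Put
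$$t=\gamma D_N(P)/N,\qquad A(P)=\sigma(\Sigma/t-I),$$
where $\sigma$ acts on the eigenvalues.

Any $N$ points lie in an affine subspace of dimension $N-1$. So the eigenvalues of $\Sigma$ other than the largest $N-1$ sum to at most $D_N(P)$. It follows that $A(P)$ belongs to the set $\mathcal A$ of symmetric matrices with $0\le A\le I$ and rank at most $q$. This set is compact and semialgebraic, and its dimension is at most $qk$.

Near any $A_0\in\mathcal A$ there is a continuous choice of a $k\times q$ matrix $U(A)$ with orthonormal columns, whose range contains $\ker(A-I)$. To obtain it, fix a number in $(0,1)$ that is not an eigenvalue of $A_0$. The spectral subspace above that number varies continuously near $A_0$, and a local frame for it can be completed by the Gram–Schmidt procedure.

By Ostrand's theorem [21], every open cover of a compact metric space of dimension at most $qk$ has a finite open refinement made up of $qk+1$ families of pairwise disjoint sets. Apply this to the neighborhoods just described. For each set $O$ of the refinement, choose a continuous cutoff $\phi_O$ with compact support in $O$, in such a way that at every point some cutoff equals one.

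*Step 2 [The codebook]:* Suppose that $A=A(P)\in O$, and let $U=U(A)$ be the frame attached to $O$. Let $P'$ be the law of $U^{\mathsf T}X$ when $X\sim P$. Convolve $P'$ with a centered spherical Gaussian distribution of total variance $\delta^2=\gamma^2D_N(P)$. The result has infinite support.

Apply Theorem 2 to it in dimension $q$, with distortion ratio $1+\gamma$, to obtain a codebook $C_O$. The family containing $O$ outputs $\phi_O(A)UC_O$. A family outputs zeros when none of its sets contains $A$. The concatenation of these outputs is continuous, and its size is at most
$$(qk+1)\,K(q\log2q)^5L\le KkL^8 .$$

*Step 3 [Distortion]:* Choose $O$ with $\phi_O(A)=1$, and let $\Pi$ be the projection orthogonal to the range of $U$. Every direction in the range of $\Pi$ has variance at most $2t$.

Let the cells of an optimal $N$-point quantizer have probabilities $p_l$ and centroids $c_l$. The Cauchy–Schwarz inequality gives $p_l\|\Pi c_l\|^2\le2t$. Moving each $c_l$ to $c_l-\Pi c_l$ therefore costs at most $2Nt$ in total. Hence
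$$E\|\Pi X\|^2+D_N(P')\le(1+2\gamma)D_N(P).$$
By (1),
$$D(C_O,P')^{1/2}\le(1+\gamma)D_N(P')^{1/2}+3\delta .$$
Since $D(UC_O,P)=E\|\Pi X\|^2+D(C_O,P')$, we conclude that
$$D(UC_O,P)\le\big((1+\gamma)^2+3\gamma\big)^2D_N(P)\le(1+\epsilon)D_N(P).\qquad\square$$

### C. Bounded Distortion Ratio

**Lemma 10:** There is a continuous codebook on $\mathcal P_{2N}$ with at most $KkN$ codewords and distortion at most $Kk^3D_N(P)$.

*Proof:* Take $m=2N$ in Section II, so that $\lambda\le D_N(P)/N$. Let $\eta:(0,\infty)\to[0,1]$ be continuous, equal to one on $[1/2,4]$, and zero outside $[1/4,8]$.

Put $b_j=8(k+1)2^j$. For $v\in b_j\mathbb Z^k$, let $\psi_{jv}$ be the barycentric coordinate of $v$ in the standard (Kuhn) triangulation of this lattice. For each $j$ these functions sum to one, and at most $k+1$ of them are nonzero at any point. Each is $(2/b_j)$-Lipschitz and vanishes outside $B(v,\sqrt k\,b_j)$. Define
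$$w_{jv}=\sigma\Big(16(k+1)\int\psi_{jv}\,\eta(2^{-j}r)\,r^2\,d\mu-1\Big).$$
By Lemma 1, these weights are continuous and locally finite, and their sum is at most $16(k+1)\cdot6\cdot9m$. Apply Lemma 2.

Starting from any $x$, repeatedly move from the current point $y$ to a point of $B(y,r(y))$ whose radius is less than $r(y)/2$, if there is one. Since $r\ge\sqrt\lambda$, the process stops. The final point $y$ satisfies $\|x-y\|\le2r(x)$ and $r(y)\le r(x)$, and $r\ge r(y)/2$ on $B(y,r(y))$.

Choose $j$ with $2^j\le r(y)<2^{j+1}$, and $v$ with $\psi_{jv}(y)\ge1/(k+1)$. On $B(y,r(y))$ we have $\eta(2^{-j}r)=1$ and $\psi_{jv}\ge1/(2(k+1))$. By Lemma 1 b), the integral defining $w_{jv}$ is at least $1/(8(k+1))$, so $w_{jv}=1$.

Thus $v$ is a codeword, and $\|x-v\|\le18k^{3/2}r(x)$. By Lemma 1 c), the distortion is at most $324k^3\cdot9m\lambda\le Kk^3D_N(P)$. □

### D. Completion of the Proofs

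*Proof of Theorem 1:* Combine Theorem 3 a) with Lemmas 9 and 10. As in the proof of Theorem 2, applying a continuous map to $\hat P_n$ gives a reproducible method. □

*Proof of Corollary 1:* A method with optimal limits would satisfy (4) for every $\epsilon>0$. This contradicts Theorem 3 as $\epsilon\to0$. For unordered codebooks with $k=1$, sort the codewords; the limit has $N$ distinct points, so part a) applies. In a greedy tree, the labels of the root's children form an optimal two-point codebook. The second assertion therefore follows from the first. □

*Proof of Corollary 2:* Use (14) with $N=\lceil2^{kR}\rceil$ and $\epsilon=1/k$. The overlapping blocks form a stationary ergodic sequence, and their marginal $P^{(k)}$ is a source. By the source coding theorem for stationary ergodic processes [22], $k^{-1}D_N(P^{(k)})$ converges to the distortion-rate function at $R$. □

## APPENDIX I
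## THE ORDER OF INSPECTION

*Proof of Lemma 3:* Put $\beta=80J^3$ and $Q=J|\mathcal H|$. A *list* of length $s$ is a sequence of $s$ pairs $(H,\tau)$. There are $Q^s$ such lists. Each list determines the sets
$$S_i=\Big\{v:\ \#\{\text{entries with }v\in H,\ \tau\ge i\}>\beta\Big(\theta_i+\frac1{2J}\Big)\Big\},\qquad0\le i<J .$$

*Step 1 [One order works for all lists]:* Start from $V_J=V$. Obtain $V_i$ from $V_{i+1}$ by retaining each element independently with probability $1/2$. Then $V_0$ is nonempty with probability at most $|V|2^{-J}\le1/4$.

For a fixed list, put
$$Z_i=|S_i\cap V_{i+1}|\cdot\mathbf 1\{S_i\cap V_i=\emptyset\}.$$
Condition on $V_J,\dots,V_{i+1}$, and let $z=|S_i\cap V_{i+1}|$. The indicator equals one with probability $2^{-z}$, so the conditional expectation of $2^{Z_i}$ is at most 2. Therefore $E2^{\sum_iZ_i}\le2^J$.

By Markov's inequality, a given list of length $s$ violates
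$$\sum_iZ_i\le J+2+s\log(2Q)\tag{15}$$
with probability at most $(2Q)^{-s}/4$. These probabilities sum to at most $1/2$ over all lists. We may thus fix the sets $V_i$ so that $V_0=\emptyset$ and (15) holds for every list.

*Step 2 [Every mixture is represented by a short list]:* Let coefficients $c(H,\tau)$ be given. If $\omega\le1$, the left side of (5) is zero, so assume that $\omega>1$.

Form a random list by including each pair $(H,\tau)$ an independent Poisson number of times, with mean $\beta c(H,\tau)$. The count in the definition of $S_i$ is then Poisson with mean $\beta g_i(v)$.

A Poisson variable with mean $a$ deviates by $t$ or more in a given direction with probability at most $\exp(-t^2/(2(a+t)))$. For a downward deviation, $a+t$ may be replaced by $a$. Also, Poisson variables increase stochastically with their means. Since $\theta_i\le4$, it follows that each of the events

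- $v\in S_i$, when $g_i(v)\le\theta_i$,
- $v\notin S_i$, when $g_i(v)>\theta_i+1/J$,

has probability at most $\exp(-\beta/(40J^2))=e^{-2J}$. The probability that any of these events occurs is at most $J|V|e^{-2J}<1/4$. The length of the list is at most $2\beta\omega$ with probability at least $1/2$.

Consequently, some list of length $s\le2\beta\omega$ satisfies
$$\{g_i>\theta_i+1/J\}\subseteq S_i\subseteq\{g_i>\theta_i\}\qquad\text{for all }i<J .$$
By hypothesis, the second inclusion gives $S_i\cap V_i=\emptyset$. The first inclusion then shows that the left side of (5) is at most $\sum_iZ_i$. The result follows from (15). □

## APPENDIX II
## NECESSITY OF CONTINUITY

*Proof of Lemma 8:* Suppose that $F$ is discontinuous at $p\in\mathcal F$. Then for some $\delta>0$ there are densities arbitrarily close to $p$ whose images are more than $2\delta$ from $F(p)$.

We recursively choose such densities $p_j$, integers $1=n_0<n_1<\cdots$, and independent stationary symmetric Markov chains $\xi^j=(\xi^j_t)$ on $\{-1,1\}$. At stage $j$, choose $p_j$ with
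$$\|p_j-p\|_\infty\le2^{-j-1}\min p,\qquad\|p_j-p\|_1\le\frac{2^{-j}}{10n_{j-1}} .$$
Given the chains already chosen, let the vectors $X^j_t$ be conditionally independent with densities
$$p_j+\sum_{i<j}\xi^i_t(p_i-p).$$
These functions are positive and integrate to one.

A finite or countable product of mixing processes is mixing, and so is any factor of it. Hence $X^j$ is stationary and ergodic, with marginal $p_j$. Choose $n_j>n_{j-1}$ so that the method, applied to the first $n_j$ terms of $X^j$, is within $\delta$ of $F(p_j)$ with probability at least $0.9$. Let $\xi^j$ change sign with probability $1/(10n_j)$ at each step.

Finally, given all the chains, let the vectors $X_t$ be conditionally independent with densities
$$p+\sum_{i\ge1}\xi^i_t(p_i-p).$$
This process is stationary and ergodic, with marginal $p$.

The event $\xi^j_1=\dots=\xi^j_{n_j}=1$ has probability at least $0.45$. Conditionally on it, the laws of the first $n_j$ terms of $X$ and of $X^j$ differ in total variation by at most
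$$n_j\sum_{i>j}\|p_i-p\|_1\le0.1 .$$
So for every $j$, the output at time $n_j$ is more than $\delta$ from $F(p)$ with probability at least $0.36$. This contradicts convergence in probability. □
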